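\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bT}{\bar{\mathbb{T}}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}

\title{A Short Proof of Consistency for Collaborative Estimation\\ by Two Agents and a Fusion Center}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the ColEst2L algorithm of Raghavan and Johansson, two agents fit a function to private data in finite dimensional reproducing kernel Hilbert spaces (RKHS) and combine their models through a fusion center. The main theorem on this algorithm says that, after normalization and re-indexing, the estimates converge along one subsequence for all initial estimates and all valid data, and that the limit is given by a bounded linear operator. We give a short, self-contained proof. Two resolvent formulas replace the equicontinuity analysis of the original argument. When the data are collected in a bounded region, they also show that the algorithm is a summable perturbation of the iteration of one fixed matrix. Any subsequence along which the powers of this matrix converge is then a common subsequence. An example shows that the hypotheses cannot be dropped.
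\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivation and Related Work}

Devices that observe the same environment may describe it with different features, and may be unable to pool their measurements. They can still cooperate by exchanging models. Raghavan and Johansson constructed spaces and operators for such an exchange between two RKHS in \cite{RJspaces}, and proposed an iterative algorithm, now called ColEst2L, in \cite{RJfusion}. Their main result \cite[Theorem 5.3]{RJ} is that the algorithm has a limiting estimation operator, from which its consistency follows.

The only proof that we know is the one in \cite{RJ}, of which \cite{RJfusion} contains an earlier version. Its first stage bounds the norm of one iteration by means of equicontinuity, the Arzel\`a--Ascoli theorem, a Dini-type argument and a Schur complement. Its second stage applies the uniform boundedness principle, and then Helly's theorem at each point of a countable dense set. A diagonalization, a density argument and a passage from weak to strong convergence complete the proof.

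The tools used below are classical. The update of an agent is a passive-aggressive regression step with squared loss, whose closed form is well known \cite{Crammer}. Comparing a recursion with an unperturbed one through summable errors is standard for difference equations \cite{BL} and for products of nonexpansive maps \cite{BRZ}; perturbed matrix powers are studied in \cite{Stewart}. We borrow this idea, but need no theorem from these papers.

\subsection{Objective and Contributions}

Our objective is a direct proof of \cite[Theorem 5.3]{RJ}. We (i) factor one iteration into three explicit operators; (ii) read off a uniform bound on the estimation operators; (iii) obtain their limit by extracting a single subsequence; and (iv) identify a subsequence that can be chosen in advance of the data. The operator formulation and the ideas of normalizing and re-indexing are due to \cite{RJ}. None of the norm estimates proved there is used.

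One point in the statement needs care. In \cite{RJ}, the iterations are treated as a given sequence of linear operators, acting on an estimate and an encoded data point. Theorem \ref{thm:main}(a) is the result in that form. These operators, however, depend on the points at which the data are collected. Theorem \ref{thm:main}(b) shows that the subsequence need not depend on those points. It covers all valid data when the input domain is compact, as the proof in \cite{RJ} tacitly requires. For general closed domains this independence is false. We also correct the choice of the normalizing constant.

\subsection{Outline}

Sections \ref{sec:problem} and \ref{sec:algorithm} recall the problem and the algorithm. The whole proof consists of Lemma \ref{lem:step} in Section \ref{sec:abstraction}, and Lemma \ref{lem:bound} and Theorem \ref{thm:main} in Section \ref{sec:consistency}. Section \ref{sec:example} tests the hypotheses on an example, and Section \ref{sec:conclusion} concludes.

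\section{Problem Formulation}\label{sec:problem}

\subsection{The Estimation Problem}

Let $\cX\subset\R^d$ be closed and connected. Agent $i\in\{1,2\}$ has finitely many linearly independent continuous features $\varphi^i_j:\cX\to\R$. It works in the finite dimensional RKHS $H^i$ with kernel $K^i(x,x')=\sum_j\varphi^i_j(x)\varphi^i_j(x')$. The fusion center works in the RKHS $H$ with kernel $K=K^1+K^2$. As a set of functions, $H=H^1+H^2$ \cite{Aronszajn}. Let $m=\dim H$. For each $i$, nodes $\bar x^i_1,\dots,\bar x^i_m$ are fixed so that $\{K(\cdot,\bar x^i_j)\}_{j=1}^m$ is a basis of $H$. We write $V=H^1\times H^2$. On a product of Hilbert spaces, the squared norm is the sum of the squared norms.

At iteration $n$, Agent $i$ receives a \emph{location} $x^i_n\in\cX$ and an \emph{output} $y^i_n\in\R$. The agents seek the map from locations to outputs without sharing these data. The encoding of a data point in \cite[Definition 2]{RJ} can be written as
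\[
\psi^i_n=S^i\big(y^i_nK^i(\cdot,x^i_n)\big),\qquad\text{where}\qquad S^if=\sum_{j=1}^m f(\bar x^i_j)K^i(\cdot,\bar x^i_j),\quad f\in H^i .
\]
We put $\psi_n=(\psi^1_n;\psi^2_n)\in V$. The operator $S^i$ is invertible. Indeed, if $\langle S^if,f\rangle_{H^i}=\sum_jf(\bar x^i_j)^2$ vanishes, then $f$ is orthogonal in $H$ to a basis, so $f=0$. In particular, the functions $K^i(\cdot,\bar x^i_j)$ span $H^i$.

\subsection{The Analysis Problem}

Let $z_n=(\bar f^1_n;\bar f^2_n)\in V$ be the pair of estimates after iteration $n$, with $z_0$ the initial pair.

\begin{definition}\label{def:valid}
A data sequence is \emph{valid} if $\sum_n\|\psi_n\|^2<\infty$. The algorithm is \emph{strongly consistent} if there is one infinite set $\cN\subset\mathbb N$ such that $\{z_n\}_{n\in\cN}$ converges in norm for every $z_0$ and every valid data sequence.
\end{definition}

In \cite[Definition 8]{RJ} the series is divided by $\|z_0\|^2+\|\psi_1\|^2$, so data that are valid there are valid here. As in \cite{RJ}, consistency does not assert that the limit is the function that generated the data.

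\begin{problem}\label{prob}
Show that the estimates converge along a common subsequence, and that the limit is a bounded linear function of $(z_0;\psi_1;\psi_2;\dots)$.
\end{problem}

\section{The ColEst2L Algorithm}\label{sec:algorithm}

Iteration $n$ uses three positive parameters $\varrho^1_n,\varrho^2_n,\varrho_n$. To \emph{re-index} the algorithm is to run it with a subsequence of these triples in place of the full sequence. The main theorem of \cite{RJ} concerns the re-indexed algorithm; see the paragraph after Lemma 5.1 there.

\subsection{Estimation at the Agents}

Agent $i$ computes
\begin{equation}\label{eq:agent}
f^i_n=\argmin_{g\in H^i}\ \big(y^i_n-g(x^i_n)\big)^2+\varrho^i_n\|g-\bar f^i_{n-1}\|^2_{H^i}
\end{equation}
and uploads it in the form $f^i_n=\sum_j\alpha^i_jK^i(\cdot,\bar x^i_j)$. If the coefficients are not unique, any fixed linear rule may be used to choose them. This defines a linear map $U:V\to\R^{2m}$ by $U(f^1;f^2)=(\alpha^1;\alpha^2)$.

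\subsection{Fusion at the Fusion Center}

Let $\bK^i$ be the Gram matrix of $K^i$ at the nodes of Agent $i$, and let $\bK_0=\operatorname{diag}(\bK^1,\bK^2)$. Let $\bK$ be the Gram matrix of $K$ at all $2m$ nodes, and $\bar\bK(\cdot)$ the column of the $2m$ functions $K(\cdot,\bar x^i_j)$. As in \cite[Definition 4]{RJ}, the center reconstructs outputs $\hat Y=(\hat y^i_j)=(\bK_0+\varrho_nI)\,U(f^1_n;f^2_n)$ at the nodes and computes
\begin{equation}\label{eq:fusion}
f_n=\argmin_{g\in H}\ \sum_{i,j}\big(\hat y^i_j-g(\bar x^i_j)\big)^2+\varrho_n\|g\|_H^2 .
\end{equation}

\subsection{Download and Normalization}

The download to Agent $i$ is the linear map $\sqrt{\bar L^i}:H\to H^i$, where $(\bar L^if)(x)=\langle f,K^i(\cdot,x)\rangle_H$ \cite{RJspaces}. Only its linearity enters the proof. With $Df=(\sqrt{\bar L^1}f;\sqrt{\bar L^2}f)$, the iteration ends by setting
\[
z_n=c^{-1}Df_n ,
\]
where $c>0$ is a normalizing constant. Define $W:\R^{2m}\to V$ by $W\beta=D\big(\beta^T\bar\bK(\cdot)\big)$. We take any $c\ge\|WU\|$, so that
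\begin{equation}\label{eq:G}
G=c^{-1}WU\qquad\text{satisfies}\qquad\|G\|\le1 .
\end{equation}

\begin{remark}\label{rem:normalization}
Lemma \ref{lem:step} will show that $G$ is the limit, as $\varrho_n\to\infty$, of upload, fusion and download combined. In \cite[Remark 2]{RJ}, the scaling is required to give each stage separately a limiting norm of at most one. We have collected the scaling factors in $c$, and \eqref{eq:G} asks this only of the composition. It is a choice of constant and restricts neither the kernels nor the nodes. The eigenvalue condition proposed for this purpose in \cite[Lemma 4.3]{RJ} does not suffice; see Section \ref{sec:example}.
\end{remark}

\section{Abstraction of the Algorithm}\label{sec:abstraction}

We first write one iteration in closed form. Put
\[
\epsilon_n=\frac1{\varrho^1_n}+\frac1{\varrho^2_n}+\frac1{\varrho_n},\qquad \kappa=\sup_{i,n}K^i(x^i_n,x^i_n)\in[0,\infty].
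\]

\begin{lemma}\label{lem:step}
There are linear operators $A_n,B_n,G_n$ on $V$, and a constant $C$ independent of the parameters and the data, such that
\begin{gather}
z_n=G_nA_n(z_{n-1}+B_n\psi_n),\label{eq:step}\\
\|A_n\|\le1,\qquad\|A_n-I\|\le\kappa\epsilon_n,\qquad\|B_n\|\le C\epsilon_n,\qquad\|G_n-G\|\le C\epsilon_n.\label{eq:estimates}
\end{gather}
The parameters determine $B_n$ and $G_n$. The parameters and the locations determine $A_n$.
\end{lemma}

\begin{proof}
Both \eqref{eq:agent} and \eqref{eq:fusion} are strictly convex, so it suffices to find stationary points.

Fix $i$, and let $k=K^i(\cdot,x^i_n)$ and $Qg=\langle g,k\rangle_{H^i}k$. Stationarity in \eqref{eq:agent} reads $(\varrho^i_nI+Q)g=\varrho^i_n\bar f^i_{n-1}+y^i_nk$. Hence
\[
f^i_n=A^i_n(\bar f^i_{n-1}+B^i_n\psi^i_n),\qquad A^i_n=(I+Q/\varrho^i_n)^{-1},\qquad B^i_n=(\varrho^i_nS^i)^{-1}.
\]
The operator $Q$ is positive semidefinite with norm $K^i(x^i_n,x^i_n)$. Thus $\|A^i_n\|\le1$, and $I-A^i_n=A^i_nQ/\varrho^i_n$ has norm at most $\kappa\epsilon_n$. Take $A_n=\operatorname{diag}(A^1_n,A^2_n)$ and $B_n=\operatorname{diag}(B^1_n,B^2_n)$.

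For $g=\beta^T\bar\bK(\cdot)$, stationarity in \eqref{eq:fusion} reads $\big((\bK+\varrho_nI)\beta-\hat Y\big)^T\bar\bK(\cdot)=0$, which holds for $\beta=(\bK+\varrho_nI)^{-1}\hat Y$. Hence $z_n=G_n(f^1_n;f^2_n)$, where
\[
G_n=c^{-1}W(\bK+\varrho_nI)^{-1}(\bK_0+\varrho_nI)U=G+c^{-1}W(\bK+\varrho_nI)^{-1}(\bK_0-\bK)U .
\]
Since $\bK$ is positive semidefinite, $\|(\bK+\varrho_nI)^{-1}\|\le1/\varrho_n$. So we may take for $C$ the largest of $\|(S^1)^{-1}\|$, $\|(S^2)^{-1}\|$ and $c^{-1}\|W\|\,\|\bK_0-\bK\|\,\|U\|$.
\end{proof}

Now fix the locations. As the outputs vary, $\psi_n$ ranges over a subspace $\Psi_n$ of $V$. An initial pair together with valid data is then exactly an element $u=(z_0;\psi_1;\psi_2;\dots)$ of the Hilbert direct sum
\[
E=V\oplus\Psi_1\oplus\Psi_2\oplus\cdots,\qquad\|u\|^2=\|z_0\|^2+\sum_n\|\psi_n\|^2 .
\]

\begin{definition}
The \emph{estimation operator at iteration $n$} is the linear map $\T_n:V\times\Psi_n\to V$ given by $\T_n[z;\psi]=G_nA_n(z+B_n\psi)$. The \emph{estimation operator until iteration $n$} is the linear map $\bT_n:E\to V$ given by $\bT_nu=z_n$.
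\end{definition}

\section{Consistency of the Algorithm}\label{sec:consistency}

\subsection{Uniform Boundedness of the Estimation Operators}

Suppose that the three parameter sequences diverge to $\infty$. Then $\epsilon_n\to0$, so we can re-index, without reference to the data, to obtain
\begin{equation}\label{eq:sum}
\sigma=\sum_n\epsilon_n<\infty .
\end{equation}
The property sought from the re-indexing in \cite{RJ} is that, for some finite $M$,
\begin{equation}\label{eq:prod}
\prod_{n=p}^q\|\T_n\|\le M\qquad\text{for all }1\le p\le q .
\end{equation}

\begin{lemma}\label{lem:bound}
Condition \eqref{eq:sum} implies \eqref{eq:prod}, with $M=e^{2C\sigma}$ for all locations. Condition \eqref{eq:prod} implies $\|\bT_n\|\le M$ for all $n\ge1$.
\end{lemma}

\begin{proof}
By \eqref{eq:G} and \eqref{eq:estimates}, $\|\T_n\|\le(1+C\epsilon_n)^2\le e^{2C\epsilon_n}$, which gives the first claim. For the second, iterate the inequality $\|z_n\|^2\le\|\T_n\|^2(\|z_{n-1}\|^2+\|\psi_n\|^2)$, as is done in \cite[(10)]{RJ}:
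\[
\|z_n\|^2\le\Big(\prod_{l=1}^n\|\T_l\|^2\Big)\|z_0\|^2+\sum_{j=1}^n\Big(\prod_{l=j}^n\|\T_l\|^2\Big)\|\psi_j\|^2\le M^2\|u\|^2 .\qedhere
\]
\end{proof}

\subsection{Main Result}

We use the fact that a bounded sequence in a Hilbert space has a weakly convergent subsequence \cite[Chapter 16]{Royden}.

\begin{theorem}\label{thm:main}
Let $\varrho^1_n,\varrho^2_n,\varrho_n\to\infty$. Re-index so that \eqref{eq:prod} holds, for instance by arranging \eqref{eq:sum}.
\begin{enumerate}
\item[(a)] For any locations, there is an infinite set $\cN\subset\mathbb N$ such that the strong limit
\[
\T u=\lim_{n\in\cN}\bT_nu
\]
exists for all $u\in E$, that is, for all initial estimates and all valid data at these locations. The estimation operator $\T$ is linear, and $\|\T\|\le M$.
\item[(b)] Under \eqref{eq:sum}, one set $\cN$ serves for all locations with $\kappa<\infty$. Any infinite set along which the powers $G^n$ converge will do.
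\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $v_1,\dots,v_p$ be an orthonormal basis of $V$. By Lemma \ref{lem:bound}, the vectors $(\bT_n^*v_1;\dots;\bT_n^*v_p)$ form a bounded sequence in the Hilbert space $E^p$, so they converge weakly along some infinite set $\cN$. For every $u\in E$, each of the $p$ coordinates $\langle\bT_nu,v_l\rangle=\langle u,\bT_n^*v_l\rangle$ of $\bT_nu$ then converges along $\cN$. Linearity and the bound $M$ pass to the limit.

(b) Since $\|G\|\le1$, the Bolzano--Weierstrass theorem gives an infinite set along which $G^n$ converges. Let $\cN$ be any such set. The subspaces $G^sV$ decrease with $s$, so $G^sV=G^{s+1}V$ for some $s$, and hence $G^s=G^{s+1}J$ for some linear map $J$ (the device behind the Drazin inverse \cite{Drazin}). Thus $G^{n-j}=G^nJ^j$ for $n\ge s+j$. It follows that $G^{n-j}$ converges along $\cN$ for every fixed $j\ge0$.

Take any $z_0$ and any valid data with $\kappa<\infty$. Put $e_0=z_0$ and, for $n\ge1$,
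\[
e_n=z_n-Gz_{n-1}=(G_n-G)A_nz_{n-1}+G(A_n-I)z_{n-1}+G_nA_nB_n\psi_n .
\]
The sequence $\{\psi_n\}$ is bounded, and so is $\{z_n\}$ by Lemma \ref{lem:bound}. Hence \eqref{eq:estimates} gives $\|e_n\|=O(\epsilon_n)$, and $\sum_n\|e_n\|<\infty$. By induction,
\[
z_n=\sum_{j=0}^nG^{n-j}e_j .
\]
The $j$th term converges along $\cN$ and has norm at most $\|e_j\|$. By dominated convergence for series, $z_n$ converges along $\cN$. Linearity and the bound pass to the limit as before.
\end{proof}

This solves Problem \ref{prob}. The proof of (b) does not use (a), so the following consequence rests on finite dimensional compactness alone.

\begin{corollary}\label{cor}
If $K^1$ and $K^2$ are bounded, in particular if $\cX$ is compact, then the algorithm re-indexed as in \eqref{eq:sum} is strongly consistent.
\end{corollary}

\begin{proof}
Every sequence of locations has $\kappa<\infty$, so Theorem \ref{thm:main}(b) applies.
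\end{proof}

\begin{remark}
Compactness of $\cX$ is implicit in \cite{RJ}. The proof of Lemma 4.1 there uses that the set $E^i$ of triples $(\alpha;x;y)$ with $\|f\|^2+\|\psi^i_{(x;y)}\|^2=1$ is compact. Taking $\|f\|=1$ and $y=0$ shows that this set projects onto all of $\cX$.
\end{remark}

\begin{remark}
We have $\T u=\T(z_0;0;0;\dots)+\T(0;\psi_1;\psi_2;\dots)$. The first term is a linear function of the initial estimates, of norm at most $M$, and the second does not involve them. Linearity in the initial estimates, as stated in \cite{RJ}, has to be read in this way, because the second term can be nonzero.
\end{remark}

\begin{remark}
The convergence in (b) persists when $\{\psi_n\}$ is merely bounded. Validity was used only to bound $\psi_n$ and $z_n$, and iterating $\|z_n\|\le e^{C\epsilon_n}(\|z_{n-1}\|+C\epsilon_n\|\psi_n\|)$ gives $\|z_n\|\le e^{C\sigma}(\|z_0\|+C\sigma\sup_j\|\psi_j\|)$. The normalization may also be omitted in finitely many iterations, as \cite{RJ} allows, since \eqref{eq:estimates} then holds with a larger $C$.
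\end{remark}

\section{Example}\label{sec:example}

This section is not needed for the proof. It shows that the qualifications made above are forced by the algorithm.

Let $\cX$ be the closed unit disc or the whole plane, and let $K^1(x,x')=K^2(x,x')=x^Tx'$. Identify the function $x\mapsto w^Tx$ in $H^i$ with $w\in\R^2$. Take the nodes $(\frac12,0)$ and $(0,\frac12)$ for Agent 1, and their negatives for Agent 2. Then
\[
\bK_0=\tfrac14I,\qquad\bK=\tfrac12\begin{bmatrix}I&-I\\-I&I\end{bmatrix},\qquad\bar L^i=\tfrac12I,\qquad U(w^1;w^2)=(2w^1;-2w^2).
\]
Moreover $WU(w^1;w^2)=\sqrt2\,(w^1+w^2;w^1+w^2)$, so $\|WU\|=2\sqrt2$. Give both agents the same initial estimate $w_0$, data $(x_n,y_n)$ and parameters $\varrho^1_n=\varrho^2_n=r_n$. Since $\bK$ fixes $U(w;w)$, we obtain $z_n=(w_n;w_n)$ with
\begin{equation}\label{eq:example}
w_n=g_n\Big(I+\frac{x_nx_n^T}{r_n}\Big)^{-1}\Big(w_{n-1}+\frac{y_nx_n}{r_n}\Big),\qquad g_n=\frac{2\sqrt2}{c}\cdot\frac{\varrho_n+1/4}{\varrho_n+1}.
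\end{equation}

\paragraph{The normalization is needed.}
Let $c<2\sqrt2$, $w_0\ne0$, $\|x_n\|\le1$ and $y_n=0$. These data are valid. For any diverging parameters, $\|w_n\|/\|w_{n-1}\|\to2\sqrt2/c>1$, so no subsequence converges. Here the eigenvalues of $\bK$ and of its diagonal blocks are at most one, and the download constant of \cite[Definition 5]{RJ} is $c_d=2<2\sqrt2$. So the eigenvalue condition of \cite[Lemma 4.3]{RJ}, together with division by $c_d$, cannot replace \eqref{eq:G}.

From now on let $c=2\sqrt2$ and $\varrho_n=n^2$, so that $\prod_ng_n$ converges to a positive number.

\paragraph{The data contribute to the limit.}
If $w_0=0$, $y_1x_1\ne0$ and $x_n=0$ for $n\ge2$, then $w_n$ has a nonzero limit by \eqref{eq:example}. For these fixed data, the limit is therefore affine in $z_0$ and not linear.

\paragraph{Both hypotheses in (b) are needed.}
Consider two cases.
\begin{itemize}
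\item $\cX$ is the plane and $r_n=n^2$. Then \eqref{eq:sum} holds, but $\kappa$ may be infinite.
\item $\cX$ is the disc and $r_n=n$. Then $\kappa\le1$, but \eqref{eq:sum} fails. Condition \eqref{eq:prod} still holds, because $\|\T_n\|\le\|G_n\|(1+\|B_n\|^2)^{1/2}=1+O(n^{-2})$.
\end{itemize}
In either case, given any infinite set $\cN$, we construct valid data for which the estimates do not converge along $\cN$.

Let $w_0\ne0$ and $y_n=0$. If $x_n$ is a multiple of a unit vector $v$, the inverse in \eqref{eq:example} equals $I-\gamma_nvv^T$ with $\gamma_n=\|x_n\|^2/(r_n+\|x_n\|^2)$. In both cases, $\gamma_n$ can be given any value in $[0,1/(n+1)]$. Put $n_0=0$ and choose $n_k\in\cN$ with $n_k+1\ge2(n_{k-1}+1)$. On the block $n_{k-1}<n\le n_k$, keep $v$ fixed and choose the $\gamma_n$ so that $\prod(1-\gamma_n)=\frac12$. This is possible because the product of $n/(n+1)$ over the block is at most $\frac12$.

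Apart from the factors $g_n$, the block then acts as $I-\frac12vv^T=\frac34I+\frac14R$, where $R=I-2vv^T$ is a reflection of our choice. Identify $\R^2$ with $\mathbb C$, and choose $R$ to send $w_{n_{k-1}}$ to $e^{\mathrm i/k}w_{n_{k-1}}$. This gives
\[
w_{n_k}=w_0\prod_{n\le n_k}g_n\prod_{l\le k}\frac{3+e^{\mathrm i/l}}4,\qquad\log\frac{3+e^{\mathrm i/l}}4=\frac{\mathrm i}{4l}+O(l^{-2}).
\]
The modulus of $w_{n_k}$ tends to a positive number, while its argument tends to infinity in steps that tend to zero. Hence $w_{n_k}$ does not converge. In the first case the construction works for every $r_n$, so no re-indexing restores a common subsequence.

\section{Conclusion and Future Work}\label{sec:conclusion}

The existence of the estimation operator for ColEst2L follows from the factorization \eqref{eq:step} and one extraction of a subsequence. For bounded kernels and summable reciprocal parameters, that subsequence can be read off from the single matrix $G$. Summability also limits the total influence of the data. A natural next question is under which assumptions on the data a slower growth of the parameters lets the agents recover the true function.

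\end{document}
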